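# The Chance Level of Contrastive Learning from Neighbouring Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** On time series, contrastive unsupervised representation learning (CURL) uses neighbouring frames as similar pairs. Nozawa et al. (2020) compute PAC-Bayes certificates for the zero-one contrastive risk in this setting, assuming a finite dependence range $T$. We ask how small that risk must be before it says anything about the latent classes. For unit-norm features in dimension $d\ge4$, the least risk achievable with no class information is $\Theta(1/T)^{d-1}$. The error of a linear probe is at most $O(T)^{(d-1)/2}$ times the square root of the risk, and we give a matching construction. A multiplicative margin removes the dependence on the dimension, and its critical value is exactly $(1-\cos\frac{\pi}{T+2})^{-1/2}$. These results yield label-free PAC-Bayes bounds on the downstream error.

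## 1 INTRODUCTION

In the framework of Arora et al. (2019), the two members of a similar pair are independent given their latent class. The class is then all they share. A representation that ignores it cannot tell a similar sample from a negative one, so its contrastive risk is at least $1/2$.

Nozawa et al. (2020) give PAC-Bayes bounds for CURL and extend them to data with a finite dependence range $T$. In their experiment on dependent data, the similar samples are the next frames of a recording. The resulting features have a contrastive risk of about $0.10$ and a binary classification error of about $0.30$. With iid pairs from the same dataset, the figures are about $0.19$ and $0.15$. The better contrastive risk comes with the worse classifier.

Neighbouring frames share more than their class, so $1/2$ is no longer the right baseline. On the other hand, whatever else they share disappears after $T$ steps. *How much contrastive performance can such short-lived information produce, and what is certified by doing better?*

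**Our contributions.** We determine this chance level up to a universal constant per dimension (Corollary 1). We bound the downstream error of every unit-norm representation by its zero-one contrastive risk (Theorem 1), and show that the exponents are optimal (Theorem 2). We then find the exact margin above which certification is possible in all dimensions at once (Theorem 3 and Corollary 2). Section 5 gives the resulting PAC-Bayes bounds.

## 2 CONTRASTIVE LEARNING FROM NEIGHBOURING FRAMES

### 2.1 LEARNING FRAMEWORK

**Latent classes and recordings.** Let $\rho$ be a distribution on a countable set of latent classes. Each class comes with a stationary process $(x_t)_{t\in\mathbb Z}$ of inputs, called a recording.

**Definition 1.** An unlabelled triplet is generated as follows:

1. Draw two classes $(c,c')\sim\rho^2$;
2. Draw independent recordings $(x_t)$ of class $c$ and $(x'_t)$ of class $c'$;
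3. Return $(x,x^+,x^-)=(x_0,x_1,x'_0)$.

We assume throughout that, **given the class, $x_s$ and $x_t$ are independent whenever $|s-t|>T$**, for an integer $T\ge1$. This is a counterpart, for frames, of the covariance assumption that Nozawa et al. (2020) place on losses. Our examples satisfy more: given the class, each frame is a function of at most $T+1$ consecutive iid variables. We write
$$n=T+1,\qquad \theta=\frac{\pi}{T+2},\qquad \kappa=\cos\theta,\qquad \gamma_0=2\sin\frac\theta2=\sqrt{2(1-\kappa)}\le1 .$$

**Contrastive risk.** A feature map $f$ takes values in the unit sphere of $\mathbb R^d$. Put $X_t=f(x_t)$, $Y_t=f(x'_t)$ and $H=|X_1-X_0|$. Let $\nu$ be the law of $X_0$, and $\nu_c$ its law given the class. The contrastive risk is
$$R_{\rm un}(f)=\mathbb P\big(X_0\cdot(X_1-Y_0)\le0\big)=\mathbb P\big(|X_0-Y_0|\le H\big).$$
Ties count as errors, since otherwise a constant map would have zero risk. For a margin $K\ge1$, let
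$$V_K=\nu\big(B(X_0,KH)\big),\qquad R^K_{\rm un}(f)=\mathbb E V_K=\mathbb P\big(|X_0-Y_0|\le KH\big),$$
where $B(o,r)$ denotes a closed ball.

**Supervised risk.** Rare outliers can move a class mean while barely affecting a zero-one risk. We therefore use the best affine classifier, or linear probe, in place of the mean classifier. Its balanced error on a pair of classes is
$$\mathrm{err}(c,c')=\tfrac12-\tfrac12\sup_W|\nu_c(W)-\nu_{c'}(W)|,$$
where $W$ ranges over open and closed half-spaces. The trace of a ball on the sphere is also the trace of a half-space. We set
$$R_{\rm sup}(f)=\mathbb E_{(c,c')\sim\rho^2}\,\mathrm{err}(c,c').$$
With $\tau=\mathbb P(c=c')<1$, the average over distinct classes is $(R_{\rm sup}-\tau/2)/(1-\tau)\le R_{\rm sup}$, so our upper bounds apply to it too.

**Definition 2.** A feature map is *blind* if $\nu_c=\nu$ for all $c$. The *chance level* $R^*(T,d)$ is the infimum of $R_{\rm un}(f)$ over all models as above and all blind $f$.

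Every classifier built on a blind feature vector has balanced error $1/2$.

### 2.2 KNOWN GUARANTEES

For conditionally independent pairs and the hinge or logistic loss $\ell$, Arora et al. (2019, Lemma 4.3) bound the loss of the mean classifier by the contrastive loss:
$$L^\mu_{\rm sup}(f)\le\frac{L_{\rm un}(f)-\tau}{1-\tau}.\tag{1}$$
The non-iid bound of Nozawa et al. (2020) allows dependence between triplets, but still relies on (1) within each triplet.

Several works drop conditional independence. HaoChen et al. (2021) treat near-minimisers of a spectral loss. Wang et al. (2022) compare the InfoNCE and supervised losses up to an intra-class variance term, which they control along paths of similar pairs. Van Elst and Ghoshdastidar (2024) certify the zero-one contrastive risk, but their downstream bound uses the SimCLR loss. To our knowledge, no earlier result bounds the downstream error by the zero-one risk of dependent pairs.

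On the negative side, Saunshi et al. (2022) show that the contrastive loss can be uninformative when augmentations do not overlap. In our examples, by contrast, each class mixes perfectly after $T+1$ steps. For time series, Hyvärinen and Morioka (2017) and Liu et al. (2021) use contrastive tasks to recover sources and transition kernels.

We need one classical fact.

**Lemma 1** (Fejér, 1916). *Let $(Z_t)$ be a stationary square-integrable process in $\mathbb R^d$, uncorrelated at lags greater than $T$. Then*
$$\mathbb E|Z_1-Z_0|^2\ge\gamma_0^2\,\mathbb E|Z_0-\mathbb EZ_0|^2 .$$

Indeed, the traces $r_j$ of the autocovariance matrices are the coefficients of a nonnegative trigonometric polynomial of degree at most $T$, and Fejér's inequality states that $|r_1|\le\kappa r_0$.

Equality holds for the moving average of iid standard Gaussian vectors
$$G_t=\sum_{j=0}^T a_j\xi_{t+j},\qquad a_j=\sqrt{\tfrac{2}{T+2}}\,\sin\big((j+1)\theta\big).\tag{2}$$
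Here $\sum a_j^2=1$ and $a_{j-1}+a_{j+1}=2\kappa a_j$, with $a_{-1}=a_{T+1}=0$. So $G_t$ is standard Gaussian, and each coordinate has lag-one correlation $\kappa$.

## 3 CHANCE LEVEL ANALYSIS

### 3.1 BLIND FEATURES

**Proposition 1.** *Let $K^*=(1-\kappa)^{-1/2}$ and $\omega^2=\frac{(1-\kappa)(3+\kappa)}{3-2\kappa}$, with $\omega>0$.*

*(a) For $d\ge2$ we have $R^*(T,d)\le\omega^{d-1}$. Moreover $\omega<1$ and $\omega\le\sqrt2\,\theta$.*

*(b) Let $1\le K<K^*$, and define $\theta_K\in(0,\pi/2)$ by $1-\cos\theta_K=K^2(1-\kappa)$. As $d\to\infty$, there are blind features for which $V_K^{1/d}\to\sin\theta_K$ in probability and $R^K_{\rm un}$ tends to zero exponentially fast.*

*Proof.* Take $x_t=(c,G_t)$, and let $f$ discard $c$.

(a) Use (2) in $\mathbb R^{d-1}$, and let $G'$ be an independent standard Gaussian vector. Then
$$|G_0-G_1|^2-|G_0-G'|^2=(G'-G_1)\cdot(2G_0-G_1-G').$$
In each coordinate, the two factors have variances $2$ and $6-4\kappa$, and covariance $-2\kappa$. Their correlation is $-r$, where $r=\kappa/\sqrt{3-2\kappa}$. Note that $1-r^2=\omega^2\le4(1-\kappa)\le2\theta^2$.

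Standard normal variables $u,v$ with correlation $-r$ satisfy $\mathbb Ee^{suv}=((1+sr)^2-s^2)^{-1/2}$. This equals $\omega$ at $s=r/(1-r^2)$. Chernoff's bound therefore gives
$$\mathbb P\big(|G_0-G'|\le|G_0-G_1|\big)\le\omega^{d-1}.$$

To pass to the sphere, apply the map
$$\iota_\eta(x)=\frac{(\eta x,1)}{\sqrt{1+\eta^2|x|^2}}.\tag{3}$$
As $\eta\to0$, we have $|\iota_\eta(x)-\iota_\eta(y)|/\eta\to|x-y|$. Every strict inequality between distances is thus eventually preserved. By Fatou's lemma, the upper limit of the spherical risk is at most the Euclidean risk.

(b) Use (2) in $\mathbb R^d$ and set $X_t=G_t/|G_t|$, so that $\nu$ is uniform. The ball $B(X_0,KH)$ cuts out the cap $\{y:1-X_0\cdot y\le K^2(1-X_0\cdot X_1)\}$. By Chernoff's bound, $X_0\cdot X_1$ lies within any fixed distance of $\kappa$, except with probability exponentially small in $d$. A cap of fixed angle $\alpha\in(0,\pi/2)$ has measure $(\sin\alpha)^{d+o(d)}$. Both claims follow by monotonicity in the angle. ∎

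For $T=2$ and $d=50$, the values used by Nozawa et al. (2020), part (a) gives $R^*<10^{-4}$. In our model, even a certified risk of $10^{-4}$ would then be compatible with useless features.

Part (b) also shows that (1) fails for neighbouring frames. For the features $\sqrt\beta\,X_t$, the contrastive loss tends to $\ell(\beta\kappa)<1$, whereas $L^\mu_{\rm sup}=\ell(0)=1$.

### 3.2 A TRANSFER BOUND

We now show that a sufficiently small risk does certify the downstream task. We make no assumption on the densities or scales of the features.

**Theorem 1.** *For $d\ge4$ and every feature map $f$,*
$$R_{\rm sup}(f)\le7\,\big(312(T+1)\big)^{(d-1)/2}\sqrt{R_{\rm un}(f)} .$$

In this subsection, distances and balls are geodesic, and $D=d-1$. Let
$$h=\mathrm{dist}(X_0,X_1),\qquad h'=\mathrm{dist}(Y_0,Y_1),\qquad L=\mathrm{dist}(X_0,Y_0),$$
so that $R_{\rm un}=\mathbb P(L\le h)$. Define the nondecreasing function $\psi(u)=\min(u,1)\,\mathbf 1[u\ge\frac1{2n}]$, and put
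$$\Psi=\psi(6h/L)\,\psi(6h'/L),\qquad\text{with }\Psi=1\text{ if }L=0.$$

The first lemma says that two classes that are hard to separate must both move, in the same place and at the same scale. Its smallest-ball argument is borrowed from the theory of geometric separators (Har-Peled, 2011; see also Miller et al., 1997).

**Lemma 2.** *For all classes $c,c'$, we have $\mathrm{err}(c,c')^2\le16n^2\,\mathbb E[\Psi\mid c,c']$.*

*Proof.* Condition on $(c,c')$ and write $\epsilon=\mathrm{err}(c,c')$. We may assume $0<\epsilon\le1/2$.

Let $B(o,r)$ have the smallest radius among closed balls of mass at least $1-\epsilon$ under $\nu_c$ or under $\nu_{c'}$. It exists by compactness, and by symmetry we may assume $\nu_c(B(o,r))\ge1-\epsilon$. This ball defines an affine classifier, whose error is at least $\epsilon$. Hence $\nu_{c'}(B(o,r))\ge\epsilon$.

If $r=0$, then $\mathbb P(L=0)\ge\epsilon(1-\epsilon)\ge\epsilon^2$, and we are done. Suppose $r>0$. By minimality, the complement of every open ball of radius $r$ has mass at least $\epsilon$ under both measures. We claim that, for both $Z=X$ and $Z=Y$,
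$$\mathbb P\big(Z_0\in B(o,2r),\ \mathrm{dist}(Z_0,Z_n)\ge r\big)\ge\epsilon/2.\tag{4}$$
If $\mathbb P(Z_0\in B(o,2r))\ge1/2$, this follows from the independence of $Z_0$ and $Z_n$. Otherwise $Z=Y$, and the event $\{Y_0\in B(o,r),\,Y_n\notin B(o,2r)\}$ has probability at least $\epsilon/2$. This proves (4).

On the event in (4), let $s\le n$ be the first time at which $\mathrm{dist}(Z_0,Z_s)\ge r$. The steps $h_t=\mathrm{dist}(Z_t,Z_{t+1})$ with $0\le t<s$ start in $B(o,3r)$, and they satisfy $\sum_{t<s}\min(h_t/r,1)\ge1$. Steps shorter than $r/(2n)$ contribute at most $1/2$ to this sum. Therefore
$$\sum_{t=0}^{n-1}\psi(h_t/r)\,\mathbf 1[Z_t\in B(o,3r)]\ge\tfrac12 .$$
By (4) and stationarity,
$$\mathbb E\big[\psi(h_0/r)\,\mathbf 1[Z_0\in B(o,3r)]\big]\ge\frac{\epsilon}{4n}.$$
Multiply the inequalities for $X$ and $Y$, which are independent. When $X_0,Y_0\in B(o,3r)$, we have $L\le6r$, and hence $\psi(h/r)\psi(h'/r)\le\Psi$. ∎

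The second lemma compares the probabilities that two iid points are close at different radii. For deterministic radii, such inequalities are classical (Alon and Yuster, 1995). Here the radii are random and may span arbitrarily many scales.

**Lemma 3.** *For $D\ge3$, we have $\mathbb E\Psi\le(2+3\cdot312^D n^{D-2})\,R_{\rm un}$.*

*Proof.* Unconditionally, $(X_0,h)$ and $(Y_0,h')$ are iid. The event $L\le\max(h,h')$ contributes at most $2R_{\rm un}$.

Outside this event, suppose $\Psi>0$, and let $I_i=[2^i,2^{i+1})$. Then $L\in I_l$, $h\in I_{l-a}$ and $h'\in I_{l-b}$ for some integers $l$ and $a,b\ge0$. Call this event $E_{l,a,b}$. Since $6h/L<12\cdot2^{-a}$, and likewise for $h'$,
$$\Psi\le144\cdot2^{-a-b},\qquad 2^a<24n,\qquad 2^b<24n.\tag{5}$$

For each $i\in\mathbb Z$, choose a maximal subset $\mathcal N_i$ of the sphere with mutual distances greater than $2^{i-1}$. Partition the sphere into its Voronoi cells, each of radius at most $2^{i-1}$. For $v\in\mathcal N_i$, let
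$$p_i(v)=\mathbb P\big(X_0\text{ is in the cell of }v,\ h\in I_i\big).$$
If $h,h'\in I_i$ and $X_0,Y_0$ share a cell of $\mathcal N_i$, then $L\le h$. These events are disjoint as $i$ and the cell vary, so
$$\sum_i\|p_i\|_2^2\le R_{\rm un}.\tag{6}$$

The volume of a spherical ball of radius $s$, divided by $s^D$, is nonincreasing in $s$. A ball of radius $s$ therefore contains at most $(1+4s/2^i)^D$ points of $\mathcal N_i$.

Join $v\in\mathcal N_{l-a}$ to $w\in\mathcal N_{l-b}$ when their distance is at most $3\cdot2^l$. On $E_{l,a,b}$, the centres of the cells of $X_0$ and $Y_0$ are joined. The degrees on the two sides of this bipartite graph are at most $(13\cdot2^b)^D$ and $(13\cdot2^a)^D$. By the Cauchy–Schwarz inequality over its edges,
$$\mathbb P(E_{l,a,b})\le13^D\,2^{(a+b)D/2}\,\|p_{l-a}\|_2\,\|p_{l-b}\|_2 .$$
A second application of Cauchy–Schwarz, with (6), gives
$$\sum_l\mathbb P(E_{l,a,b})\le13^D2^{(a+b)D/2}R_{\rm un}.$$
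By (5), the remaining contribution to $\mathbb E\Psi$ is at most
$$144\cdot13^D\Big(\sum_{a\ge0:\,2^a<24n}2^{a(D/2-1)}\Big)^2R_{\rm un}\le144\cdot13^D\cdot12\,(24n)^{D-2}R_{\rm un},$$
where we used $D\ge3$ and $(1-2^{-1/2})^{-2}<12$. The last expression equals $3\cdot312^Dn^{D-2}R_{\rm un}$. ∎

*Proof of Theorem 1.* By Jensen's inequality and Lemmas 2 and 3,
$$R_{\rm sup}^2\le\mathbb E\,\mathrm{err}(c,c')^2\le\big(32n^2+48(312n)^D\big)R_{\rm un}\le49(312n)^DR_{\rm un}.\qquad∎$$

Blind features have $R_{\rm sup}=1/2$, so Theorem 1 and Proposition 1 locate the chance level.

**Corollary 1.** *For $T\ge1$ and $d\ge4$,*
$$\frac1{196}\Big(\frac1{312(T+1)}\Big)^{d-1}\le R^*(T,d)\le\Big(\frac{\sqrt2\,\pi}{T+2}\Big)^{d-1}.$$

Independence within a recording was used only in (4), and only at lag $n$. Suppose instead that, in each class, $(x_0,x_n)$ is within total variation $\zeta$ of an independent pair. Then (4) holds with $\epsilon/2-\zeta$, and Theorem 1 holds with $2\zeta$ added to its right-hand side. The bound thus extends to mixing processes.

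### 3.3 OPTIMALITY

Unlike (1), Theorem 1 involves a square root. The next result, proved in Appendix A, shows that it is needed.

**Theorem 2.** *Let $d\ge4$, $k=\lfloor T/18\rfloor\ge1$ and $(2/3)^{k(d-2)}\le\epsilon\le1/40$. There are a model with finitely many classes and a feature map $f$ such that*
$$R_{\rm un}(f)\le2\epsilon^2(12/k)^{d-1},$$
*while every classifier based on $f(x)$ has balanced error at least $\epsilon$ on every pair of classes.*

Blind features cover the range $1/40\le\epsilon\le1/2$. Hence, for $T\ge18$, $d\ge4$ and $(2/3)^{k(d-2)}\le\epsilon\le1/2$,
$$\inf\{R_{\rm un}:R_{\rm sup}\ge\epsilon\}=\epsilon^2\,\Theta(1/T)^{d-1},$$
where the infimum is over models and feature maps, and the constants are universal.

## 4 REMOVING THE DIMENSION

### 4.1 THE CRITICAL MARGIN

Let $\sigma_b^2$ and $\sigma_w^2$ be the between-class and within-class variances of the features. Lemma 1 gives
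$$\mathbb E\big[|X_0-Y_0|^2-K^2H^2\big]\le2\sigma_b^2+2\big(1-(K/K^*)^2\big)\sigma_w^2 .$$
For $K\ge K^*$, only the classes can make this expectation positive. However, a zero-one risk does not control second moments, which may be dominated by rare events. We need a version of Lemma 1 that holds in probability. Distances are Euclidean again.

**Lemma 4.** *For $0<\gamma<\gamma_0$, there is $p=p(T,\gamma)\in(0,1/2]$, independent of $d$, with the following property. If $R_{\rm sup}(f)\ge(1-p)/2$, then for some $o\in\mathbb R^d$ and $r\ge0$,*
$$\mathbb P\big(|X_0-o|\le r,\ H\ge\gamma r\big)\ge p .$$

*Proof.* Suppose that $R_{\rm sup}\ge(1-p)/2$, but
$$\mathbb P\big(|X_0-o|\le r,\ H\ge\gamma r\big)<p\quad\text{for all }o,r.\tag{7}$$
We derive a contradiction for small $p$. Constants in $O(\cdot)$ depend only on $T$ and $\gamma$. Let $\Delta_c=\sup_W|\nu_c(W)-\nu(W)|$. By convexity, $\mathbb E\Delta_c\le1-2R_{\rm sup}\le p$.

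*Localisation.* Let $B=B(o_0,r_0)$ be a smallest closed ball with $\nu(B)\ge1/2$. By (7) with $r=0$, we have $r_0>0$. Rescale so that $r_0=1$. Put $M=2^n$, $B'=B(o_0,M)$, $q_c=1-\nu_c(B')$ and $q=\mathbb Eq_c$.

If $X_0\in B$ and $X_n\notin B'$, then $|X_t-o_0|\le2^t$ and $|X_{t+1}-o_0|>2^{t+1}$ for some $0\le t<n$. That step is longer than $2^t\ge\gamma2^t$. By (7), stationarity and conditional independence at lag $n$,
$$np\ge\mathbb P(X_0\in B,X_n\notin B')=\mathbb E[\nu_c(B)\,q_c]\ge\mathbb E[(\tfrac12-\Delta_c)q_c]\ge\tfrac q2-p .$$
Thus $q=O(p)$.

*Lower bound on the steps.* Let $Z_t$ be the projection of $X_t$ onto the convex set $B'$. Set $m_c=\mathbb E[Z_0\mid c]$, $o=\mathbb EZ_0$ and $\sigma^2=\mathbb E|Z_0-o|^2$. Minimality of $B$ gives $\mathbb P(|X_0-o|\ge1)\ge1/2$. Hence $\sigma^2\ge1/2-q\ge1/4$ for small $p$.

For any unit vector $u$,
$$u\cdot(m_c-o)=\int\big[\mathbb P(u\cdot Z_0>s\mid c)-\mathbb P(u\cdot Z_0>s)\big]\,ds .$$
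The integrand vanishes outside an interval of length $2M$. It is at most $\Delta_c+q_c+q$, because $Z_0=X_0$ on $B'$. Since also $|m_c-o|\le2M$, we get $\mathbb E|m_c-o|^2\le4M^2(p+2q)=O(p)$.

Lemma 1, applied within each class, gives $\mathbb E|Z_1-Z_0|^2\ge\gamma_0^2(\sigma^2-\mathbb E|m_c-o|^2)$. Therefore
$$\big(\mathbb E|Z_1-Z_0|^2\big)^{1/2}\ge\gamma_0\sigma-O(\sqrt p).\tag{8}$$

*Upper bound on the steps.* Let $\eta=(\gamma_0-\gamma)/4$. Apply (7) with centre $o$ and radii $j\eta$, for $1\le j\le\lceil2M/\eta\rceil$. Outside an event of probability $O(p)$, we then have $X_0=Z_0$ and $H<\gamma(|Z_0-o|+\eta)$. Since $|Z_1-Z_0|\le\min(H,2M)$ always,
$$\big(\mathbb E|Z_1-Z_0|^2\big)^{1/2}\le\gamma(\sigma+\eta)+O(\sqrt p).\tag{9}$$

As $\sigma\ge1/2$ and $\gamma\le1$, inequalities (8) and (9) give $(\gamma_0-\gamma)/4\le O(\sqrt p)$. This is false for small $p$. ∎

Let $A(d,\phi)$ be the largest number of unit vectors in $\mathbb R^d$ with mutual angles at least $\phi$.

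**Theorem 3.** *Let $\gamma$ and $p$ be as in Lemma 4, and let $K\ge1$. Define $\phi\in(0,\pi]$ by $2\sin(\phi/2)=\min(K\gamma,2)$, and put $A=A(d+1,\phi)$. If $R_{\rm sup}(f)\ge(1-p)/2$, then*
$$\mathbb P\Big(V_K>\frac p{2A}\Big)\ge\frac p2,\qquad\text{and so}\qquad R^K_{\rm un}(f)\ge\frac{p^2}{4A}.$$

*Proof.* Take $o$ and $r$ from Lemma 4. A subset of $B(o,r)$ with mutual distances greater than $K\gamma r$ has at most $A$ points. This is clear for $r=0$. For $r>0$, rescale to the unit ball and apply $x\mapsto(x,\sqrt{1-|x|^2})$, which does not decrease distances.

Let $S$ be the set of $x\in B(o,r)$ with $\nu(B(x,K\gamma r))\le p/(2A)$. Choose a maximal subset of $S$ with mutual distances greater than $K\gamma r$. The balls of radius $K\gamma r$ around its points cover $S$, so $\nu(S)\le p/2$.

With probability at least $p/2$, we therefore have $X_0\in B(o,r)\setminus S$ and $H\ge\gamma r$. On this event, $V_K>p/(2A)$. ∎

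**Corollary 2.** *If $K>K^*=(1-\cos\frac\pi{T+2})^{-1/2}$, there is $a=a(T,K)>0$ such that, in every dimension and for every model and feature map,*
$$R_{\rm sup}(f)\le\tfrac12-a+R^K_{\rm un}(f).\tag{10}$$
*If $1\le K<K^*$, no such $a$ exists.*

*Proof.* Since $K^*\gamma_0=\sqrt2$, for $K>K^*$ we can choose $\gamma<\gamma_0$ with $\phi>\pi/2$. Expanding $|\sum_iv_i|^2\ge0$ for unit vectors at mutual angles at least $\phi$ gives $A\le A_0:=1+1/|\cos\phi|$.

Take $a=p^2/(4A_0)$. By Theorem 3, either $R_{\rm sup}<\frac12-\frac p2\le\frac12-a$, or $R^K_{\rm un}\ge a$. Both cases give (10). The second claim follows from Proposition 1(b). ∎

**Many negative samples.** Take $K=1$. The similar sample is closer than all of $N$ independent negatives with probability $\mathbb E(1-V_1)^N$. By Proposition 1(b), blind features can win this contest with probability tending to one when $N\le(\sin\theta)^{-(1-\epsilon)d}$, for any fixed $\epsilon>0$. By Theorem 3, for any $\phi<\theta$, blind features lose with probability at least $p/4$ once $N\ge2A(d+1,\phi)/p$.

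The quantity $(\sin\theta)^{-d+o(d)}$ is the classical lower bound on $A(d,\theta)$. So the gap between these two statements is the gap in the theory of spherical codes. For $T=1$ the angle is $60^\circ$, and the known bounds on kissing numbers place the critical $N$ between $2^{0.207d}$ and $2^{0.402d}$ for large $d$ (see Conway and Sloane, 1999, Chapters 1 and 9).

### 4.2 A LINEAR BOUND

A margin larger than $K^*$ by a constant factor gives an explicit linear bound. The proof follows a path of similar pairs, as Wang et al. (2022) do.

**Proposition 2.** *If $K\ge K^\dagger:=(2^{1/n}-1)^{-1}$, then $R_{\rm sup}(f)\le(T+1)\,R^K_{\rm un}(f)$ in every dimension.*

*Proof.* Outside an event of probability at most $nR^K_{\rm un}$, we have $|X_{t+1}-X_t|<|X_t-Y_0|/K$ for all $0\le t<n$. By induction, $|X_t-Y_0|\le(1+1/K)^t|X_0-Y_0|$. Summing the steps gives
$$|X_n-X_0|<\big((1+1/K)^n-1\big)|X_0-Y_0|\le|X_0-Y_0| .$$
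Given $(c,c')$, the points $X_0,X_n,Y_0$ are independent. Consider the linear classifier that draws one prototype from each class and predicts the nearer one. By symmetry in $(c,c')$, its average balanced error is at most $\mathbb P(|X_0-Y_0|\le|X_0-X_n|)\le nR^K_{\rm un}$. ∎

This guarantee needs only one label per class. Since $K^\dagger\le n/\ln2$ and $K^*\ge\sqrt2/\theta$, we have $K^\dagger<3.21\,K^*$ for every $T$. For $T=2$, the two values are $K^*\approx1.85$ and $K^\dagger\approx3.85$.

## 5 FROM BOUNDS TO CERTIFICATES

Suppose we observe $m$ iid examples. Each is a clip of consecutive frames, together with negative frames from independent recordings. Let $\widehat R^K_{\rm un}(f)$ be the fraction of triplets that violate the margin, averaged within each example and then over examples. Each example contributes a loss in $[0,1]$ with mean $R^K_{\rm un}(f)$. The risks of a posterior $\mathcal Q$ are averages over $f\sim\mathcal Q$.

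Fix $K\ge1$, $\lambda>0$, $\delta\in(0,1)$ and a prior $\mathcal P$. We use Catoni's bound (2007, Theorem 1.2.6) for bounded losses, as in Nozawa et al. (2020). It states that, with probability at least $1-\delta$, for all $\mathcal Q$,
$$R^K_{\rm un}(\mathcal Q)\le\mathcal B_K(\mathcal Q):=\frac{1-\exp\Big(-\lambda\widehat R^K_{\rm un}(\mathcal Q)-\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta}{m}\Big)}{1-e^{-\lambda}} .$$

**Corollary 3.** *With probability at least $1-\delta$, for all $\mathcal Q$,*
$$R_{\rm sup}(\mathcal Q)\le\begin{cases}7\,\big(312(T+1)\big)^{(d-1)/2}\sqrt{\mathcal B_1(\mathcal Q)}&\text{if }K=1\text{ and }d\ge4,\\[2pt] \frac12-a(T,K)+\mathcal B_K(\mathcal Q)&\text{if }K>K^*,\\[2pt] (T+1)\,\mathcal B_K(\mathcal Q)&\text{if }K\ge K^\dagger.\end{cases}$$

*Proof.* Average Theorem 1, Corollary 2 and Proposition 2 over $\mathcal Q$, using the concavity of the square root in the first case. ∎

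We always have $\mathcal B_1\ge1-\delta^{1/m}$. For fixed $\delta$, the certificate without margin therefore needs $m=\Omega(\omega^{-(d-1)})$ examples to fall below the chance level. The certificates with margin have no explicit dependence on $d$.

They also suggest a training objective. For the hinge or logistic loss and any $\beta>0$, the indicator of a margin violation is at most
$$\ell\Big(\beta\big[K^2f(x)\cdot f(x^+)-f(x)\cdot f(x^-)-(K^2-1)\big]\Big).$$
This is the usual contrastive loss with an offset, and with a temperature $K^2$ times lower for the similar sample than for the negative one. It can replace the loss in the bound-minimisation procedure of Nozawa et al. (2020).

When frames at lag $T+1$ are available, pairing them restores conditional independence. The margin gives a guarantee even when only adjacent pairs are observed.

## 6 CONCLUSION

With neighbouring frames as similar pairs, the chance level of the contrastive risk drops from $1/2$ to $\Theta(1/T)^{d-1}$. Below this level, the downstream error obeys a square-root law. A margin restores dimension-free guarantees, with a threshold given exactly by Fejér's constant.

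Our guarantees concern unit-norm features and one similar sample per triplet, and we have not tested the new objective experimentally. Theorems 1 and 2 match only up to a factor $C^d$, so they give a scaling law rather than practical numbers. We leave open the case $K=K^*$, and the least margin at which a vanishing risk forces a vanishing error uniformly in $d$. That margin lies between $K^*$ and $K^\dagger$.

## References

- N. Alon and R. Yuster. The 123 theorem and its extensions. *J. Combin. Theory Ser. A*, 72, 1995.
- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, 3rd edition, 1999.
- A. van Elst and D. Ghoshdastidar. Tight PAC-Bayesian risk certificates for contrastive learning. arXiv:2412.03486, 2024.
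- L. Fejér. Über trigonometrische Polynome. *J. Reine Angew. Math.*, 146, 1916.
- J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- S. Har-Peled. A simple proof of the existence of a planar separator. arXiv:1105.0103, 2011.
- A. Hyvärinen and H. Morioka. Nonlinear ICA of temporally dependent stationary sources. *AISTATS*, 2017.
- B. Liu, P. Ravikumar and A. Risteski. Contrastive learning of strong-mixing continuous-time stochastic processes. arXiv:2103.02740, 2021.
- G. L. Miller, S.-H. Teng, W. Thurston and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44, 1997.
- K. Nozawa, P. Germain and B. Guedj. PAC-Bayesian contrastive unsupervised representation learning. *UAI*, 2020.
- N. Saunshi, J. T. Ash, S. Goel, D. Misra, C. Zhang, S. Arora, S. Kakade and A. Krishnamurthy. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.
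- Y. Wang, Q. Zhang, Y. Wang, J. Yang and Z. Lin. Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap. *ICLR*, 2022.

## A PROOF OF THEOREM 2

Each class rests at its own point of a hyperplane and makes rare excursions to a region shared by all classes. An excursion leaves the hyperplane with geometrically growing steps, each shorter than its current height after the first two. A contrastive error then typically requires both the anchor and the negative sample to be on an excursion, which produces the factor $\epsilon^2$.

**Construction.** Let $D=d-1$, and work in $\mathbb R^{D-1}\times\mathbb R$. For now, let the class $c$ be uniform in the unit ball of $\mathbb R^{D-1}$. For levels $0\le j\le3k$, put $s_j=\min\{1,(j-k)_+/k\}$ and define the heights
$$y_0=0,\qquad y_j=\tfrac4k\big(\tfrac23\big)^{k-j}\ \ (1\le j\le k),\qquad y_j=\tfrac{4+2(j-k)}k\ \ (k\le j\le3k).$$

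Let the $\xi_t$ be Bernoulli($q$) variables and the $U_t$ uniform in the same unit ball, all independent of each other and of $c$. Call $s$ a *peak* if $\xi_s=1$ and $\xi_{s'}=0$ whenever $0<|s'-s|\le6k$. A given time is a peak with probability $q(1-q)^{12k}$. The maximum of this expression over $q$ is at least $1/(e(12k+1))>1/(40k)$, so we can choose $q$ to make it equal to $\epsilon/k$.

If $|t-s|<3k$ for a peak $s$, which is then unique, set
$$J_t=3k-|t-s|,\qquad X_t=\big((1-s_{J_t})\,c+s_{J_t}U_s,\ y_{J_t}\big).$$
Otherwise set $J_t=0$ and $X_t=(c,0)$. Given $c$, the process is stationary, and $X_t$ depends only on variables with indices at distance less than $9k$ from $t$. Its dependence range is thus at most $18k\le T$.

**Supervised error.** The event $J_0\ge2k$ has probability $(2k+1)\epsilon/k\ge2\epsilon$, and on it $X_0$ does not depend on $c$. Any two classes share a component of mass at least $2\epsilon$, so every classifier has balanced error at least $\epsilon$.

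**Contrastive risk.** Each level $j\ge1$ has probability at most $2\epsilon/k$. Given the level of $Y_0$, its horizontal component is a convex combination of two independent uniform points of the unit ball. One of the weights is at least $1/2$, so this component falls in any given ball of radius $h$ with probability at most $(2h)^{D-1}$. There are three cases.

1. *$J_0=J_1=0$.* Then $H=0$, and the contribution is zero.

2. *$J_0\le1$ and $(J_0,J_1)\ne(0,0)$.* This has probability at most $3\epsilon/k$, and $H\le y_1=\frac6k(\frac23)^k$. By the lower bound on $\epsilon$, the contribution is at most
$$\frac{3\epsilon}k\Big(\frac{12}k\Big)^{D-1}\Big(\frac23\Big)^{k(D-1)}\le\frac{\epsilon^2}4\Big(\frac{12}k\Big)^D .$$

3. *$J_0=j\ge2$.* This has probability at most $6\epsilon$. If $j<k$, then $H\le y_j/2<3/k$. If $j\ge k$, then $H\le2\sqrt2/k<3/k$ and $y_j\ge4/k$. In both cases, $B(X_0,H)$ misses level $0$ and meets at most five levels. The contribution is at most
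$$6\epsilon\cdot\frac{10\epsilon}k\Big(\frac6k\Big)^{D-1}=10\,\epsilon^2\Big(\frac6k\Big)^D\le\frac{5\epsilon^2}4\Big(\frac{12}k\Big)^D,$$
since $D\ge3$.

The Euclidean risk is therefore at most $\frac32\epsilon^2(12/k)^D$.

Finally, round $c$ to a fine finite grid, and then apply the map (3) with small $\eta$. As in Proposition 1, each operation eventually preserves every strict inequality between distances, so the increase in risk can be made arbitrarily small. Both operations preserve the dependence range and the shared component. This gives $R_{\rm un}\le2\epsilon^2(12/k)^{d-1}$. ∎
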